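# How many white noise channels does covolatility need?

Claude

*Autonomous unpublished manuscript*

**ABSTRACT. We study when noisy high-frequency observations of a $d$-dimensional diffusion are asymptotically equivalent to observing a fixed function $\Psi(\Sigma_t)\in\mathbb R^m$ of the spot volatility matrix in Gaussian white noise. Over Hölder balls of order $\alpha>1/2$ this holds if and only if $\Psi$ is an isometric embedding of the Fisher information metric whose derivative is little Hölder continuous of order $1/(2\alpha)$. For the three parameters of the bivariate model, four channels are necessary and sufficient. For $d\ge3$ the minimal number of channels depends on $\alpha$. It exceeds the number of parameters by exactly one if $\alpha$ is large, and by at least $\lfloor d^2/4\rfloor$ if $\alpha$ is close to $1/2$.**

## 1 Introduction

For a single asset, inference on the volatility under microstructure noise reduces to a standard problem. Gloter and Jacod (2001) proved local asymptotic normality at rate $n^{-1/4}$. Reiß (2011) showed, for Hölder regularity $\alpha>(1+\sqrt5)/4$, that the nonparametric experiment with noise variance $\eta^2$ is asymptotically equivalent to observing
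$$dY_t=\sqrt{2\sigma_t/\eta}\,dt+n^{-1/4}dW_t .$$
The square root is a variance-stabilizing transformation, as in the scalar regression models of Grama and Nussbaum (2002).

For two assets, Bibinger and Reiß (2011) reduce the experiment, for $\alpha>1/2$, to one with a blockwise constant volatility matrix. Their chain of equivalences ends in a Gaussian scale model, in which the two volatilities and the correlation still enter through covariances. Bibinger et al. (2014) computed the Fisher information in any dimension, and Holtz (2018) proved local asymptotic normality and a convolution theorem. These results do not give a global Gaussian shift. We therefore ask what replaces the square root for a volatility matrix, and how many components the replacement must have.

Holland (1973) observed that covariance-stabilizing changes of coordinates need not exist for vector parameters. With additional coordinates, matching the Fisher information becomes an isometric embedding problem. The dimension needed for such embeddings depends strongly on their regularity, see Conti et al. (2012). To count channels, one must thus know exactly which regularity the statistical problem demands.

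Our first contribution settles this by a necessary and sufficient condition on the transformation. The exponent $1/(2\alpha)$ already occurs in a sufficient condition on the scalar Fisher information in Grama and Nussbaum (2002). We know of no earlier necessary condition of this kind. The second contribution is the resulting count. The bivariate experiment needs exactly four channels, while from three assets on, rough volatility needs strictly more channels than smooth volatility.

Section 2 introduces the experiments and states the characterization. Section 3 counts channels, and Section 4 gives examples and open points. The proofs are in two appendices.

## 2 Asymptotic equivalence of the noisy diffusion experiment and Gaussian shifts

Let $\mathbb S$ be the space of symmetric $d\times d$ matrices, $p=d(d+1)/2$ its dimension, $\mathbb S_+$ the positive definite cone and $E_d$ the identity matrix. We write $|\cdot|$ for Euclidean and Frobenius norms and $\|\cdot\|$ for operator norms. The observations are
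$$\tilde{\mathbf Z}_i=\int_0^{i/n}\Sigma_s^{1/2}\,d\mathbf B_s+\varepsilon_i,\qquad 1\le i\le n. \tag{$\mathcal E_0$}$$
Here $\mathbf B$ is a standard Brownian motion in $\mathbb R^d$. The $\varepsilon_i$ are i.i.d. $\mathbf N(0,\mathbf H)$ and independent of $\mathbf B$, and $\mathbf H\in\mathbb S_+$ is known. For compact $K\subset\mathbb S_+$, the deterministic parameter ranges over
$$\Theta=\Theta(\alpha,R,K)=\{\Sigma:[0,1]\to K\mid\|\Sigma\|_{C^\alpha}\le R\}.$$
As usual, $C^\alpha$ means that the derivative of order $\lceil\alpha\rceil-1$ is Hölder continuous with the remaining exponent.

For an open set $U\subset\mathbb S_+$ and a locally bounded Borel map $\Psi:U\to\mathbb R^m$, consider the Gaussian shift with $m$ channels
$$dY_t=\Psi(\Sigma_t)\,dt+n^{-1/4}d\mathbf W_t,\qquad t\in[0,1], \tag{$\mathcal G_\Psi$}$$
where $\mathbf W$ is a standard Brownian motion in $\mathbb R^m$. The deficiency $\delta(\mathcal E,\mathcal F)$ is the least total variation error, uniform in the parameter, with which a Markov kernel produces $\mathcal F$ from $\mathcal E$. The Le Cam distance $\Delta$ is the larger of the two deficiencies.

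**Definition 1.** The map $\Psi$ is an *$\alpha$-link* on $U$ if $\Delta(\mathcal E_0,\mathcal G_\Psi)\to0$ over $\Theta(\alpha,R,K)$ for every $R$ and every compact $K\subset U$.

The Fisher information of Bibinger et al. (2014) can be written as the Hessian metric
$$g_\Sigma=D^2\Big(-\tfrac12\operatorname{tr}\big[(\mathbf H^{-1/2}\Sigma\mathbf H^{-1/2})^{1/2}\big]\Big)$$
on $\mathbb S_+$. For $\mathbf H=E_d$, in an orthonormal basis with $\Sigma=\operatorname{diag}(s_1^2,\dots,s_d^2)$ and $s_a>0$, it reads
$$g_\Sigma(A,A)=\sum_{a,b=1}^d\frac{A_{ab}^2}{4s_as_b(s_a+s_b)}. \tag{1}$$
An *isometric embedding* is an injective $C^1$ map with $D\Psi^\top D\Psi=g$. It belongs to the little Hölder class $c^{1,\beta}$ if $\|D\Psi(x)-D\Psi(y)\|=o(|x-y|^\beta)$ as $|x-y|\to0$, uniformly on compact subsets of $U$.

**Theorem 1.** *Let $\alpha>1/2$. The map $\Psi$ is an $\alpha$-link on $U$ if and only if it is an isometric embedding of $(U,g)$ of class $c^{1,1/(2\alpha)}$. For the "only if" part it suffices that equivalence holds, for each compact $K\subset U$, with one radius $R>\max_{x\in K}\|x\|$.*

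By Nash (1956), $(\mathbb S_+,g)$ has a $C^\infty$ isometric embedding in some Euclidean space, so links exist. Such smooth maps are treated first.

**Proposition 1.** *If $\Psi_0$ is a $C^\infty$ isometric embedding of $(U,g)$ and $\alpha\in(1/2,1]$, then over $\Theta(\alpha,R,K)$ with $K\subset U$*
$$\Delta(\mathcal E_0,\mathcal G_{\Psi_0})=\mathcal O\big(n^{-(2\alpha-1)/(8\alpha+4)}\log n\big).$$

For the proof we enclose $\mathcal E_0$ between two experiments with independent blocks. Their local sufficient statistics are carried to a Gaussian vector by an Ornstein–Uhlenbeck flow that runs faster on finer time scales.

Theorem 1 then becomes a comparison of two white noise models, and its exponent arises as follows. A Hölder ball contains $M$ independent bumps of height $M^{-\alpha}$. If $D\Psi$ is only $\beta$-Hölder, the mean in each bump experiment bends by a relative amount $M^{-\alpha\beta}$, which is a statistical curvature in the sense of Efron (1975). A suitable decision problem turns this bending into a proportional gain on each bump. The total gain $M^{1-\alpha\beta}$ is negligible against fluctuations of order $M^{1/2}$ only if $\alpha\beta>1/2$.

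## 3 The minimal number of channels

**Definition 2.** For a nonempty open set $U\subset\mathbb S_+$, let $m_*(\alpha,U)$ be the smallest $m$ for which an $\alpha$-link $U\to\mathbb R^m$ exists.

**Theorem 2.** *Let $d=2$ and let the condition number of $\Sigma$ be bounded on $U$. Then $m_*(\alpha,U)=4$ for every $\alpha>1/2$, and one $C^\infty$ link serves for all $\alpha$.*

This covers the parameter class of Bibinger and Reiß (2011), for which $K=\{\underline\Sigma E_2\le\Sigma\le RE_2\}$ with $0<\underline\Sigma<R$. Their experiment is asymptotically equivalent to a shift $\mathcal G_\Psi$ with four channels. It is equivalent to none with three, by the last sentence of Theorem 1 applied to the interior of $K$.

**Theorem 3.** *Let $d\ge2$ and $\alpha>1/2$.*

*(a) Always $m_*(\alpha,U)\ge p+1$.*

*(b) If $k$ is an integer with $1\le k\le\lfloor d^2/4\rfloor$ and $\alpha\le k/(2k-1)$, then $m_*(\alpha,U)\ge p+k$.*

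*(c) If $U$ is relatively compact in $\mathbb S_+$ and $\alpha>p-1/2$, then $m_*(\alpha,U)=p+1$.*

For three assets, seven channels thus suffice if $\alpha>11/2$, while at least eight are needed if $\alpha\le2/3$, however small $U$ is. Part (c) applies Theorem 1 to the corrugated Nash–Kuiper embeddings of Inauen (2026).

## 4 Discussion and examples

The bivariate link can be written down when the correlation stays away from $0$ and $\pm1$. Take $\mathbf H=E_2$, let $s_1^2\ge s_2^2$ be the eigenvalues of $\Sigma$, and set
$$r=\sqrt{2(s_1+s_2)},\qquad \sin2\psi=\frac{s_1-s_2}{s_1+s_2},\qquad \omega=\arg(\Sigma_{11}-\Sigma_{22}+2i\Sigma_{12}),$$
with $0\le\psi<\pi/4$. The leading eigenvector has angle $\omega/2$, so (1) becomes
$$g=\frac{ds_1^2}{2s_1}+\frac{ds_2^2}{2s_2}+\frac{(s_1-s_2)^2(s_1+s_2)}{8s_1s_2}\,d\omega^2=dr^2+r^2(d\psi^2+f^2d\omega^2),\qquad f=\tfrac12\tan2\psi. \tag{2}$$
Consider the region $\psi_0<\psi<\psi_1$, $0<\omega<2\pi$, where $0<\psi_0<\psi_1<\pi/4$. Fix $0<l<\min(1,f(\psi_0))$. Define $\chi(\psi)\in(0,\pi/2)$ by $\sin^2\chi=(f^2-l^2)/(k^2-l^2)$, with $k$ so large that $0<\chi'<1$. Let
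$$\Psi=r\big(\sin\chi\;e^{i(k\omega+a(\psi))},\ \cos\chi\;e^{i(l\omega+b(\psi))}\big)\in\mathbb C^2,$$
where $a'=-(l/f)\cot\chi\,\sqrt{1-\chi'^2}$ and $b'=(k/f)\tan\chi\,\sqrt{1-\chi'^2}$. Differentiation gives (2). The two moduli determine $r$ and $\psi$, and the second phase then determines $\omega$. Hence $\Psi$ is an $\alpha$-link for all $\alpha>1/2$.

Theorem 1 also shows that injectivity and the correct Fisher information do not imply equivalence, for any $\alpha$. For $d=1$, compose $\sqrt{2\sigma/\eta}$ with a unit speed plane curve whose tangent angle at $s$ is $\arctan(|s-1|^\theta)$, where $0<\theta<1$. The result is an isometric embedding, and it is an $\alpha$-link on $(0,\infty)$ exactly when $\alpha>1/(2\theta)$.

Our count concerns links that depend neither on $n$ nor on $t$. For $d\ge3$ and $\alpha\le p-1/2$ we have only bounds on $m_*$, and for $d=2$ we have not determined it on the whole cone. By Theorem 1, both remaining questions are purely geometric. Lipschitz volatility corresponds to the Hölder exponent $1/2$, one of the conjectured thresholds between flexibility and rigidity of isometric embeddings, see Inauen (2026).

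## A Appendix: Proofs of asymptotic equivalence

Multiplying the data by $\mathbf H^{-1/2}$, we assume $\mathbf H=E_d$ in both appendices. Put $N=\sqrt n$. The constants $c,C$ and those in $\lesssim$ do not depend on $n$ or on elements of $\Theta$.

We use two standard bounds for the total variation distance between Gaussian laws, see Reiß (2011, Section A.1). For equal covariances it is at most the standardized distance of the means. For centred laws with covariances $C_1,C_2$ it is $\lesssim|C_1^{-1/2}(C_2-C_1)C_1^{-1/2}|$.

The first lemma takes the place of a Hungarian construction. Stein kernels along the Ornstein–Uhlenbeck flow were used by Ledoux et al. (2015). Here different directions are given different speeds.

**Lemma 1.** *Let $V$ be a Euclidean space and $T$ a linear map from $V$ to symmetric matrices. Define $\Gamma$ by $\langle\Gamma u,v\rangle=\frac12\operatorname{tr}(T(u)T(v))$ and suppose $\|\Gamma\|\le\gamma$. Let $\Lambda>0$ act on $V$, with orthonormal eigenvectors $e_l$, eigenvalues $\lambda_l$ and spectral projections $\Pi_\lambda$. Let $\vartheta$ range over a bounded set on which $\|T(e^{-t\Lambda}\vartheta)\|\le\varrho\le1/4$ for all $t\ge0$. Put*
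$$w^2=\Big\|\sum_l\lambda_l^{-1}T(e_l)^2\Big\|+\|(\Gamma-\mathrm{id})\Lambda^{-1/2}\|^2+\varrho^2/\lambda_{\min}.$$
*Then the experiments $\mathbf N(0,(\mathrm{id}-T(\vartheta))^{-1})$ and $\mathbf N(\vartheta,\mathrm{id})$ have Le Cam distance at most $C_\gamma\,w\,\sup_\vartheta\sum_\lambda\sqrt\lambda\,|\Pi_\lambda\vartheta|$.*

*Proof.* For a standard normal vector $\xi$ define $X\in V$ and an operator $\tau$ on $V$ by
$$\langle X,u\rangle=\tfrac12\big(\xi^\top T(u)\xi-\operatorname{tr}T(u)\big),\qquad\langle\tau u,v\rangle=\tfrac12\langle T(u)\xi,T(v)\xi\rangle.$$
The first experiment has likelihood proportional to $e^{\langle\vartheta,X\rangle}$, so $X$ is sufficient. Gaussian integration by parts gives $\mathbb E[\langle X,u\rangle F(X)]=\mathbb E\langle\tau u,\nabla F(X)\rangle$.

Let $\zeta$ be standard normal in $V$ and independent of $\xi$. Set
$$X_t=e^{-t\Lambda}X+(\mathrm{id}-e^{-2t\Lambda})^{1/2}\zeta,\qquad B_t=(e^{2t\Lambda}-\mathrm{id})^{-1/2}.$$
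Differentiating in $t$ and integrating by parts, first in $\xi$ and then in $\zeta$, we obtain
$$\frac d{dt}\mathbb EF(X_t)=\mathbb E\langle\nabla F(X_t),W_t\rangle,\qquad W_t=\Lambda e^{-t\Lambda}(\mathrm{id}-\tau)B_t\zeta. \tag{3}$$
The laws of $X_t$ therefore solve the continuity equation with velocity $v_t(x)=\mathbb E[W_t\mid X_t=x]$. Since $\|B_t\|=\mathcal O(t^{-1/2})$, we have $\int_0^{t_1}\mathbb E|v_t(X_t)|^{3/2}dt<\infty$ for every $t_1$. Under this condition the superposition principle (Ambrosio et al., 2008, Theorem 8.2.1) provides a random absolutely continuous path with $\dot x_t=v_t(x_t)$ and $x_t\sim X_t$ on $[0,t_1]$. This path does not depend on $\vartheta$.

Put $\psi_t=\log\mathbb Ee^{\langle\vartheta,X_t\rangle}$ and $L_t(x)=e^{\langle\vartheta,x\rangle-\psi_t}$. Write $\mathbb E_t$ and $\operatorname{Var}_t$ for moments under the density $L_t(X_t)$. As $\varrho\le1/4$, identity (3) holds for $F=e^{\langle\vartheta,\cdot\rangle}$ and gives $\dot\psi_t=\mathbb E_t\langle\vartheta,W_t\rangle$. The chain rule and Jensen's inequality yield
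$$\mathbb E|L_{t_1}(x_{t_1})-L_0(x_0)|\le\int_0^\infty\big(\operatorname{Var}_t\langle\vartheta,W_t\rangle\big)^{1/2}dt. \tag{4}$$
By sufficiency, the $L^1$-distance of coupled likelihood processes bounds the Le Cam distance. Moreover, $L_{t_1}(X_{t_1})\to e^{\langle\vartheta,\zeta\rangle-|\vartheta|^2/2}$ in $L^1$ as $t_1\to\infty$, uniformly in $\vartheta$. It remains to bound (4).

Let $\vartheta_t=e^{-t\Lambda}\vartheta$ and $a=\Lambda\vartheta_t$. Under $\mathbb E_t$ we have $\xi\sim\mathbf N(0,C_t)$ with $C_t=(\mathrm{id}-T(\vartheta_t))^{-1}$, and $B_t\zeta=\vartheta_t+B_t\zeta'$ with an independent standard normal $\zeta'$. Using $B_t^2\le(2t\Lambda)^{-1}$,
$$\operatorname{Var}_t\langle\vartheta,W_t\rangle\le\operatorname{Var}_t\langle\tau a,\vartheta_t\rangle+\frac1{2t}\Big(\sum_l\lambda_l^{-1}\operatorname{Var}_t\langle\tau a,e_l\rangle+|\Lambda^{-1/2}(\mathrm{id}-\mathbb E_t\tau)a|^2\Big).$$
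We have $\operatorname{Var}_t\langle\tau a,v\rangle\le\operatorname{tr}(T(a)^2T(v)^2)$ and $|T(a)|^2\le2\gamma|a|^2$. Furthermore,
$$|\langle(\mathbb E_t\tau-\Gamma)a,v\rangle|=\tfrac12\big|\operatorname{tr}\big(T(a)T(v)(C_t-\mathrm{id})\big)\big|\le2\gamma\varrho|a||v|.$$
Hence the integrand in (4) is at most $C_\gamma|a|(\varrho+wt^{-1/2})$. Insert $|a|\le\sum_\lambda\lambda e^{-\lambda t}|\Pi_\lambda\vartheta|$, integrate, and use $\varrho\le w\sqrt\lambda$. ∎

From now on $h=2^{-j_0}$ is chosen with $Nh^{2\alpha+1}\asymp1$.

**Lemma 2.** *Let $\Psi$ be an isometric embedding and $I$ an interval of length $\asymp h$. Observe $\mathcal G_\Psi$ on $I$, possibly with the noise level multiplied by a constant. There is an estimator $\hat\Sigma$ with finitely many values in $\Theta$ such that*
$$\mathbb P\big(\sup\nolimits_I\|\hat\Sigma-\Sigma\|>xh^\alpha\big)\le Ce^{-cx^2}\quad\text{for all }x>0.$$

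*Proof.* On $I$, each $f\in\Theta$ lies within $C_0h^\alpha$ of a polynomial of degree less than $\alpha$. Equivalence of norms on polynomials gives
$$\sup\nolimits_I\|f-\Sigma\|\lesssim h^{-1/2}\|f-\Sigma\|_{L^2(I)}+h^\alpha.$$
Maximize the likelihood over a maximal subset of $\Theta$ that is $3C_0h^\alpha$-separated in supremum norm on $I$. By a volume comparison for the polynomials, at most $(Cx)^C$ of its elements lie within $xh^\alpha$ of $\Sigma$ for $x\ge1$. One element $f_*$ lies within $3C_0h^\alpha$.

The map $\Psi$ is bi-Lipschitz on $K$. If $f$ has distance $xh^\alpha$ from $\Sigma$ with $x$ large, then $a=\|\Psi(f)-\Psi(\Sigma)\|_{L^2(I)}\ge cxh^{\alpha+1/2}$, and $a$ is at least twice the corresponding distance for $f_*$. So $f$ has likelihood at least that of $f_*$ with probability at most $e^{-cNa^2}\le e^{-c'x^2}$. Summing over shells proves the claim. ∎

### Proof of Proposition 1

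*Step 1: independent blocks.* With $\tilde{\mathbf Z}_0=0$, the increments $\mathbf z_i=\sqrt n(\tilde{\mathbf Z}_i-\tilde{\mathbf Z}_{i-1})$ have covariance $\operatorname{diag}(\bar\Sigma_i)+nL\otimes E_d$. Here $\bar\Sigma_i$ is the mean of $\Sigma$ over $((i-1)/n,i/n]$, and
$$x^\top Lx=\sum_{i<n}(x_i-x_{i+1})^2+x_n^2.$$
Call the nonempty sets $\{i:(k-1)2^{-j}<i/n\le k2^{-j}\}$ *cells* of level $j$, and those of level $j_0$ *blocks*. Define $L^-$ by keeping only the terms $(x_i-x_{i+1})^2$ inside blocks. Define $L^+$ by adding to $L^-$ the term $2x_i^2$ at both ends of each block. Then $L^-\le L\le L^+$.

By adding independent noise, we see that $\mathcal E_0$ is less informative than the experiment with $L^-$ and more informative than the one with $L^+$. This is a bracketing in the spirit of Golubev et al. (2010). It suffices to prove the bound with $L$ replaced by either choice $\mathcal L\in\{L^-,L^+\}$. The experiment then factorizes as $\mathcal E^{\rm odd}\otimes\mathcal E^{\rm even}$ according to the parity of the blocks. We split $\mathcal G_{\Psi_0}=\mathcal G^{\rm odd}\otimes\mathcal G^{\rm even}$ along the corresponding time intervals.

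*Step 2: the information operator.* Let $A$ be the union of the blocks of one parity. Fix a centre $S\in\Theta$, put $S_i=S_{i/n}$, and let $G_i$ be the operator on $\mathbb S$ that represents $g_{S_i}$. On $V=\mathbb S^A$, with $|u|^2=\sum_i|u_i|^2$, define
$$T(u)=\sqrt N\,Q^{1/2}\operatorname{diag}(G_i^{-1/2}u_i)\,Q^{1/2},\qquad Q=\big(\operatorname{diag}(S_i)+n\mathcal L\otimes E_d\big)^{-1},$$
with indices in $A$. Let $P_j$ be the projection that averages over cells of level $j$, for $j_0\le j\le\lceil\log_2n\rceil$. We claim
$$\|\Gamma\|\lesssim1,\qquad\|(\Gamma-\mathrm{id})P_j\|^2\lesssim2^j/N,\qquad\Big\|\sum_eT(e)^2\Big\|\lesssim2^j/N, \tag{5}$$
where $e$ runs through any orthonormal basis of $P_jV$.

Let $[\underline\lambda,\bar\lambda]\subset(0,\infty)$ contain the spectra of all matrices in $K$, and let $\lambda$ lie in this interval. On $\mathbb Z$, the analogue of $\mathsf R_\lambda=(\lambda+n\mathcal L)^{-1}$ has the kernel
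$$r_\lambda(k)=\frac{e^{-\kappa|k|}}{2n\sinh\kappa},\qquad 4n\sinh^2(\kappa/2)=\lambda,\qquad\kappa=\frac{\sqrt\lambda}N\big(1+\mathcal O(n^{-1})\big).$$
Put $q_{ik}=N^{-1}e^{-c|i-k|/N}$, where $c$ may decrease from line to line. Let $d_i$ be the distance of $i$ from the complement of its block. The method of images, with even reflections for $L^-$ and odd reflections for $L^+$, gives
$$|\mathsf R_\lambda(i,k)|\lesssim q_{ik},\qquad|\mathsf R_\lambda(i,k)-r_\lambda(i-k)|\lesssim e^{-cd_i/N}q_{ik}$$
for all $k\in\mathbb Z$. Entries with $k$ outside the block of $i$ are zero.

The matrix $\lambda+n\mathcal L$ is diagonally dominant with nonpositive off-diagonal entries, so $\mathsf R_\lambda$ has nonnegative entries. Expanding $Q$ in a Neumann series around $\mathsf R_{\bar\lambda}$ therefore gives
$$\|Q(i,k)\|\le\sum_{l\ge0}(\bar\lambda-\underline\lambda)^l\,\mathsf R_{\bar\lambda}^{l+1}(i,k)=\mathsf R_{\underline\lambda}(i,k)\lesssim q_{ik}.$$
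Now freeze the coefficient at $S_i$. The resolvent identity and $\|S_i-S_l\|\lesssim N^{-\alpha}(|i-l|/N)^\alpha$ yield
$$\|Q(i,k)-r_{S_i}(i-k)\|\lesssim(N^{-\alpha}+e^{-cd_i/N})\,q_{ik}.$$
The operator $\Gamma$ has the entries $\Gamma(i,k)u=\frac N2G_i^{-1/2}\big[Q(i,k)(G_k^{-1/2}u)Q(k,i)\big]$. Summing a geometric series, we find
$$\frac N2\sum_{k\in\mathbb Z}r_{s_a^2}(k)\,r_{s_b^2}(k)=\frac{1}{4s_as_b(s_a+s_b)}+\mathcal O(n^{-1}).$$
Comparison with (1), together with the Hölder continuity of $G_k^{-1/2}$ in $k/n$, shows
$$\|\Gamma(i,k)\|\lesssim q_{ik},\qquad\Big\|\sum_k\Gamma(i,k)-\mathrm{id}\Big\|\lesssim N^{-\alpha}+e^{-cd_i/N}.$$
Schur's test gives the first bound in (5).

For $u\in P_jV$ write
$$((\Gamma-\mathrm{id})u)_i=\Big(\sum_k\Gamma(i,k)-\mathrm{id}\Big)u_i+\sum_k\Gamma(i,k)(u_k-u_i).$$
Only indices $k$ outside the cell of $i$ contribute to the last sum. Let $d_i'\le d_i$ be the distance of $i$ from the complement of that cell. Each cell has at least $n2^{-j-1}$ elements, and $\sum e^{-cd_i'/N}\lesssim N$ over a cell. The Cauchy–Schwarz inequality thus gives
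$$|(\Gamma-\mathrm{id})u|^2\lesssim\sum_i\big(N^{-2\alpha}+e^{-cd_i'/N}\big)|u_i|^2\lesssim\frac{2^j}N|u|^2,$$
which is the second bound.

The sum in the third bound does not depend on the basis. Choose basis vectors supported on single cells $I$. Then $T(e)=\sqrt{N/\#I}\;Q^{1/2}D_eQ^{1/2}$, where $D_e$ is bounded and supported on $I$. Since $\|Q\|\lesssim1$,
$$\sum_eT(e)^2\le C\,\frac{2^j}N\,Q^{1/2}\Big(\sum_eD_e^2\Big)Q^{1/2}\le C'\,\frac{2^j}N\,\mathrm{id}.$$
This proves (5).

*Step 3: local equivalence.* Let $\delta_n=C_1h^\alpha\sqrt{\log n}$ with a large constant $C_1$, and restrict the parameter to $\|\Sigma-S\|_\infty\le\delta_n$. Put $\vartheta_i=N^{-1/2}G_i^{1/2}(\Sigma_{i/n}-S_i)$. Then $|\vartheta|\lesssim\sqrt N\delta_n$ and $\|T(\vartheta)\|\lesssim\delta_n$.

Since $\|\Gamma\|\lesssim1$, replacing $\bar\Sigma_i$ by $\Sigma_{i/n}$ costs $\mathcal O(\sqrt Nn^{-\alpha})$ in total variation. After this replacement, $Q^{1/2}\mathbf z$ has covariance $\mathrm{id}+T(\vartheta)$. Changing it to $(\mathrm{id}-T(\vartheta))^{-1}$ costs $\mathcal O(\|T(\vartheta)\|\,|T(\vartheta)|)=\mathcal O(\sqrt N\delta_n^2)$.

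Apply Lemma 1 with $\Lambda=\sum_j2^j\Pi_j$, where $\Pi_{j_0}=P_{j_0}$ and $\Pi_j=P_j-P_{j-1}$ for $j>j_0$. The operator $e^{-t\Lambda}$ is a nonnegative combination of the $P_j$ with total weight at most one, so we may take $\varrho\asymp\delta_n$. Summing (5) over the levels gives $w^2\lesssim N^{-1}\log n$. We have $|\Pi_{j_0}\vartheta|\lesssim\sqrt N\delta_n$, and Hölder continuity gives $|\Pi_j\vartheta|\lesssim\sqrt N2^{-j\alpha}$ for $j>j_0$. As $\alpha>1/2$, the distance to $\mathbf N(\vartheta,\mathrm{id})$ is
$$\lesssim\sqrt{\log n}\,\Big(h^{-1/2}\delta_n+\sum_{j>j_0}2^{j(1/2-\alpha)}\Big)\lesssim h^{\alpha-1/2}\log n.$$

In the white noise model, replace the drift on $((i-1)/n,i/n]$ by $\Psi_0(S_i)+D\Psi_0(S_i)(\Sigma_{i/n}-S_i)$. This costs $\mathcal O(\sqrt N(n^{-\alpha}+\delta_n^2))$. By sufficiency and isometry, the resulting experiment is equivalent to $\mathbf N(\vartheta,\mathrm{id})$. All errors are $\mathcal O(h^{\alpha-1/2}\log n)$ uniformly in $S$, which is the asserted rate.

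*Step 4: globalization.* We follow the two-stage scheme of Nussbaum (1996). It requires, in each of the four factors, a finitely valued estimator $S\in\Theta$ with $\|S-\Sigma\|_\infty\le\delta_n$ outside an event of probability $\mathcal O(n^{-1})$. In the white noise factors, Lemma 2 gives this order of accuracy on each observed block.

In the other factors we use spectral statistics. On a block with $b$ elements, $\mathcal L$ has orthonormal eigenvectors $\phi_l$ with eigenvalues $\mu_l\le(\pi l/b)^2$, $l=1,\dots,b$. Put $x_l=\sum_i\phi_l(i)\mathbf z_i$ and $J=\lfloor Nh\rfloor$. The statistic
$$J^{-1}\sum_{l\le J}(x_lx_l^\top-n\mu_lE_d)$$
has as its mean a convex combination of the $\bar\Sigma_i$ in the block. The covariance of $(x_l)_{l\le J}$ has bounded norm. By the Hanson–Wright inequality, the deviation from the mean is $\mathcal O(\sqrt{J^{-1}\log n})=\mathcal O(h^\alpha\sqrt{\log n})$ with probability $1-\mathcal O(n^{-2})$.

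In both cases, extend the block estimates to the neighbouring blocks and choose a nearest point in a finite $h^\alpha$-net of $\Theta$. This gives the required $S$.

Compute $S$ from one factor and apply the kernels of Step 3 to the other, independent factor. This compares $\mathcal E^{\rm odd}\otimes\mathcal E^{\rm even}$ with $\mathcal E^{\rm odd}\otimes\mathcal G^{\rm even}$, and the latter with $\mathcal G^{\rm odd}\otimes\mathcal G^{\rm even}$, in both directions. ∎

### Proof of Theorem 1

Put $\beta=1/(2\alpha)\in(0,1)$ and fix a smooth Nash embedding $\Psi_0$. By Proposition 1 and the inclusion of Hölder balls, it is an $\alpha$-link.

*Sufficiency.* Let $\Psi,\Psi'$ be isometric embeddings of class $c^{1,\beta}$. We show $\delta(\mathcal G_\Psi,\mathcal G_{\Psi'})\to0$. Taking either map to be $\Psi_0$ then proves sufficiency.

The experiment $\mathcal G_\Psi$ is equivalent to two independent copies with noise level $\sqrt{2/N}$. From the first copy compute $\hat\Sigma$ by Lemma 2 on consecutive intervals of length $h$. Put
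$$O_t=D\Psi'(\hat\Sigma_t)\,g_{\hat\Sigma_t}^{-1}\,D\Psi(\hat\Sigma_t)^\top.$$
Then $O_tD\Psi(\hat\Sigma_t)=D\Psi'(\hat\Sigma_t)$, and $O_tO_t^\top$ is an orthogonal projection. With an independent Brownian motion $\mathbf W'$, transform the second copy $Y$ into
$$dY'_t=\Psi'(\hat\Sigma_t)\,dt+O_t\big(dY_t-\Psi(\hat\Sigma_t)\,dt\big)+\sqrt{2/N}\,(\mathrm{id}-O_tO_t^\top)\,d\mathbf W'_t.$$
Given the first copy, the noise in $Y'$ is white with level $\sqrt{2/N}$. The drift differs from $\Psi'(\Sigma_t)$ by at most $e_t^{1+\beta}\mathfrak o(e_t)$, where $e_t=|\hat\Sigma_t-\Sigma_t|$ and $\mathfrak o$ is a bounded function with $\mathfrak o(0+)=0$. By Lemma 2, the squared total variation error is
$$\lesssim N\int_0^1\mathbb E\big[e_t^{2+2\beta}\mathfrak o(e_t)^2\big]dt=o(Nh^{2\alpha+1})=o(1).$$
Now estimate $\Sigma$ from $Y'$ and transform the first copy in the same way.

*Necessity.* We compare Bayes risks over many independent bumps, as is customary in proofs of nonequivalence, see Brown and Zhang (1998). For a finite parameter set $\mathcal S$, identify an action with its payoff vector $a\in\mathbb R^{\mathcal S}$. Given a set of actions, let $\pi(\mathcal F)$ be the maximal expected payoff in an experiment $\mathcal F$ under the uniform prior.

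**Lemma 3.** *Let experiments $\mathcal F,\mathcal F'$ on $\mathcal S$ and a compact action set in $[-C,C]^{\mathcal S}$ depend on $M\to\infty$, with $C$ fixed. If $\delta_M=\delta(\mathcal F^{\otimes M},\mathcal F'^{\otimes M})\to0$ on the parameter set $\mathcal S^M$, then $\pi(\mathcal F')\le\pi(\mathcal F)+o(M^{-1/2})$.*

*Proof.* In the product experiments use the uniform prior and the payoff
$$P=M^{-1/2}\sum_j\big(a_j(s_j)-\pi(\mathcal F)\big),$$
truncated at $\pm b$. Consider any randomized rule in $\mathcal F^{\otimes M}$. Given data and actions, the $s_j$ are independent. The conditional mean $\bar a_j$ of $a_j(s_j)$ is at most the maximal posterior payoff $\pi_j$, and the $\pi_j$ are i.i.d. with mean $\pi(\mathcal F)$. Hence
$$P\le M^{-1/2}\sum_j\big(a_j(s_j)-\bar a_j+\pi_j-\pi(\mathcal F)\big).$$
The right side is centred with bounded variance, so the expected truncated payoff is at most $C'/b$.

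Suppose $D=\sqrt M(\pi(\mathcal F')-\pi(\mathcal F))\ge0$. Under the coordinatewise Bayes rule in $\mathcal F'^{\otimes M}$, $P$ has mean $D$ and bounded variance. The expected truncated payoff is then at least $\min(D,1)-C'/b$. Therefore $\min(D,1)\le2b\delta_M+2C'/b$. Let $M\to\infty$ and then $b\to\infty$. ∎

Assume now that equivalence holds for $\Psi$, so that $\Delta(\mathcal G_\Psi,\mathcal G_{\Psi_0})\to0$. Two constant parameters $x,y$ have total variation distance $2\Phi(\sqrt N|\Psi(x)-\Psi(y)|/2)-1$ in $\mathcal G_\Psi$, with the normal distribution function $\Phi$. This must agree with the value for $\Psi_0$ up to a locally uniform $o(1)$. Hence $\Psi$ is injective. Choosing $n$ with $\sqrt N|\Psi_0(x)-\Psi_0(y)|\to1$, we also obtain
$$\frac{|\Psi(x)-\Psi(y)|}{|\Psi_0(x)-\Psi_0(y)|}\to1\quad\text{as }|x-y|\to0,\text{ locally uniformly.} \tag{6}$$
In particular, $\Psi$ is locally Lipschitz. The main claim is that, locally uniformly in $x$,
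$$|\Psi(x+v)+\Psi(x-v)-2\Psi(x)|=o(|v|^{1+\beta}). \tag{7}$$

Suppose instead that the left side is at least $c|v|^{1+\beta}$ along a sequence with $v\to0$ and $x$ in a compact set. Take $\phi\in C_c^\infty((0,1))$ with $0\le\phi\le1$ and $\phi=1$ on $[1/4,3/4]$. Let $M=\lfloor(c_0/|v|)^{1/\alpha}\rfloor$ and choose $n$ with $N|v|^2/M\to1$. For small $c_0$, the functions
$$\Sigma^s_t=x+v\sum_{j=1}^Ms_j\,\phi(Mt-j+1),\qquad s\in\{-1,0,1\}^M,$$
eventually lie in one of the classes over which equivalence is assumed.

On this family $\mathcal G_\Psi$ equals $\mathcal F'^{\otimes M}$. Here $\mathcal F'$ is the standard Gaussian shift on $L^2([0,1],\mathbb R^m)$ with the three means $0$ and
$$\mu_\pm=\sqrt{N/M}\,\big(\Psi(x\pm v\phi)-\Psi(x)\big).$$
These means are bounded in $L^2$, and by assumption
$$\kappa:=\tfrac12\|\mu_++\mu_-\|_{L^2}\gtrsim|v|^\beta\asymp M^{-1/2}.$$
Linearizing $\Psi_0$ at $x$ costs $\mathcal O(\sqrt M|v|)=o(1)$ in total variation. Thus $\Delta(\mathcal F^{\otimes M},\mathcal F'^{\otimes M})\to0$, where $\mathcal F$ is a Gaussian shift with bounded collinear means $-\nu,0,\nu$.

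First apply Lemma 3, in both directions, to testing on the parameter sets $\{0,1\}$ and $\{0,-1\}$. The Bayes success probabilities are $\Phi(\|\mu_\pm\|_{L^2}/2)$ and $\Phi(\|\nu\|_{L^2}/2)$. Hence
$$\|\mu_\pm\|_{L^2}^2=\|\nu\|_{L^2}^2+o(M^{-1/2}). \tag{8}$$

Next use all three parameters. Allow the zero action and the actions
$$\big(a(-1),a(0),a(1)\big)=\big(-\tfrac12e^{z},\ e^{-\|\nu\|_{L^2}^2/2},\ -\tfrac12e^{-z}\big),\qquad|z|\le z_0.$$
Let $\ell_\pm$ denote the log-likelihood ratios against the parameter $0$. In $\mathcal F$ we have $\ell_++\ell_-=-\|\nu\|_{L^2}^2$. By the inequality of arithmetic and geometric means, no action has a positive posterior payoff. Hence $\pi(\mathcal F)=0$.

In $\mathcal F'$ put $\Xi=(\ell_++\ell_-+\|\nu\|_{L^2}^2)/2$ and $z=(\ell_+-\ell_-)/2$. Under the parameter $0$, $\Xi$ is normal with standard deviation $\kappa$, and its mean is $o(\kappa)$ by (8). The variable $z$ has bounded mean and variance. For a large fixed $z_0$, the event $\mathcal A=\{\Xi\le-\kappa/2,\ |z|\le z_0\}$ therefore eventually has probability at least $1/5$. Choosing action $z$ on $\mathcal A$ and the zero action otherwise gives
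$$\pi(\mathcal F')\ge\tfrac13e^{-\|\nu\|_{L^2}^2/2}\,\mathbb E_0\big[(1-e^{\Xi})\mathbf 1_{\mathcal A}\big]\gtrsim\kappa\gtrsim M^{-1/2}.$$
This contradicts Lemma 3 and proves (7).

The rest is Zygmund's classical argument. Let $\Psi_\ell$ be the convolution of $\Psi$ with an even mollifier at scale $\ell$. The second derivatives of the mollifier are even and have integral zero. So (7) gives, locally uniformly,
$$\Psi_\ell-\Psi=o(\ell^{1+\beta}),\qquad D^2\Psi_\ell=o(\ell^{\beta-1}).$$
Interpolation yields $D(\Psi_\ell-\Psi_{\ell/2})=o(\ell^\beta)$. Summing over dyadic scales shows that $\Psi\in C^1$ and $D\Psi-D\Psi_\ell=o(\ell^\beta)$. Taking $\ell=|x-y|$ gives $\Psi\in c^{1,\beta}$. Finally, (6) implies $D\Psi^\top D\Psi=g$. ∎

## B Appendix: Geometry of the information metric

We begin with the curvature. For fixed $C,D\in\mathbb S$, consider the two-form $\Omega(A,B)=g(\operatorname{Riem}(A,B)C,D)$ on $\mathbb S_+$.

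**Lemma 4.** *There are $C,D$ such that, for $1\le k\le\lfloor d^2/4\rfloor$, the wedge power $\Omega^k$ does not vanish identically on any nonempty open set.*

*Proof.* For a Hessian metric $g=D^2\varphi$, the Christoffel operators satisfy $g(\Gamma_AB,C)=\frac12D^3\varphi(A,B,C)$, and $\operatorname{Riem}(A,B)=-[\Gamma_A,\Gamma_B]$. In our case
$$\varphi(E_d+A)=-\tfrac12\operatorname{tr}\big(E_d+A/2-A^2/8+A^3/16-\dots\big).$$
At $E_d$ this gives
$$g(A,B)=\tfrac18\operatorname{tr}(AB),\qquad\Gamma_AB=-\tfrac38(AB+BA),\qquad\operatorname{Riem}(A,B)C=-\tfrac9{64}[[A,B],C].$$
Thus $\Omega(A,B)$ at $E_d$ is a nonzero multiple of $\operatorname{tr}(A[B,W])$ with $W=[C,D]$.

Taking $C$ diagonal with distinct entries, we can obtain any antisymmetric $W$. Choose one with simple complex spectrum. The symmetric matrices commuting with it are the even polynomials in $W$, and they form a space of dimension $\lceil d/2\rceil$. So $\Omega$ has rank $p-\lceil d/2\rceil=2\lfloor d^2/4\rfloor$ at $E_d$. Since $\Omega$ is real analytic on the connected set $\mathbb S_+$, the claim follows. ∎

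### Proof of Theorem 2

The lower bound is Theorem 3(a), proved below. By (2), $g$ is the cone metric over the smooth surface $\{r=1\}$. This surface has the metric $d\psi^2+f^2d\omega^2$ and the curvature $\mathsf K=-f''/f=-8/\cos^22\psi$. On $U$ we have $\psi\le\psi_1$ for some $\psi_1<\pi/4$.

It suffices to find a smooth isometric embedding $F$ of the disc $\{\psi\le\psi_1\}$ in the unit sphere $S^3$, for then $\Psi=rF$ is a link by Theorem 1. We adapt the small parameter method of Poznyak (1966) to $S^3$, and obtain injectivity from the Tait–Kneser argument.

*The immersion.* Continue $f$ beyond $\psi_1$ to $[0,\infty)$, keeping $f''>0$. This gives a complete plane with $\mathsf K<0$. In Fermi coordinates along a geodesic through the pole, its metric is $dx^2+B^2dy^2$ with $B\ge1$, $B(0,y)=1$ and $B_x(0,y)=0$. The disc lies in $[-\pi/4,\pi/4]^2$.

On $[-1,1]^2$ we seek a second fundamental form
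$$\mathrm{II}=\epsilon\,\mathsf l\,dx^2+2\mathsf m\,dx\,dy+\epsilon^{-1}\mathsf n\,dy^2.$$
With $\mathsf k=B\sqrt{1-\mathsf K}$, the Gauss equation in $S^3$ is $\mathsf l=(\mathsf m^2-\mathsf k^2)/\mathsf n$. The Codazzi equations are
$$\mathsf m_x=\epsilon\,\mathsf l_y-\frac{B_x}B\mathsf m,\qquad\mathsf n_x=\epsilon\,\mathsf m_y+\frac{B_x}B\mathsf n-\epsilon\frac{B_y}B\mathsf m+\epsilon^2BB_x\mathsf l.$$
At $x=0$ prescribe $\mathsf m=0$ and $\mathsf n=e^{by}$, with $b>\max_{[-1,1]^2}|B_y/B|$. Modify $B$, $\mathsf k$ and $e^{by}$ for $|y|>1$ so that they become smooth, positive and periodic in $y$.

The principal matrix of this system is $\epsilon$ times a matrix with the distinct real eigenvalues $(\mathsf m\pm\mathsf k)/\mathsf n$. It therefore has a smooth symmetrizer independent of $\epsilon$. For $\epsilon=0$ the solution exists for all $x$ with $\mathsf n>0$. On the square it equals $\mathsf m=0$, $\mathsf n=Be^{by}$.

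Regard $\epsilon$ as a further unknown with $\epsilon_x=0$. For quasilinear symmetric hyperbolic systems, existence on a given compact time interval is stable under small changes of the data in high Sobolev norms, and the solution depends continuously on the data (Kato, 1975). So for small $\epsilon>0$ a smooth solution exists on the square. It converges to the solution for $\epsilon=0$ with any fixed number of derivatives. Bonnet's theorem gives an isometric immersion $F:[-1,1]^2\to S^3$, with unit normal $\nu$.

*Injectivity.* Put $e_1=F_x$ and $e_2=F_y/B$. The derivative $\partial_ye_1=B_xe_2+\mathsf m\nu$ vanishes at $x=0$, so $\mathbf e=e_1(0,y)$ is a constant vector. The frame equations in $x$ are
$$F_x=e_1,\qquad\partial_xe_1=-F+\epsilon\,\mathsf l\nu,\qquad\partial_xe_2=\frac{\mathsf m}B\nu,\qquad\nu_x=-\epsilon\,\mathsf l\,e_1-\frac{\mathsf m}Be_2.$$
Taking inner products with $\mathbf e$ shows that the height $z=\langle F,\mathbf e\rangle$ converges smoothly to $\sin x$ as $\epsilon\to0$. For small $\epsilon$ we thus have $|z|\le0.8$ on the disc. Each level set $\{z=c\}$ with $|c|\le0.8$ is then a single graph over $y\in[-1,1]$, and it converges smoothly to $x=\arcsin c$, uniformly in $c$. It remains to show that $F$ is injective on each such graph.

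The image of the graph lies in a two-sphere of radius $\sqrt{1-c^2}$. Let $\varkappa$ be its geodesic curvature there, $k_g$ the geodesic curvature of the graph in the surface, and $\mathbf t$ its unit tangent. Computing the curvature in $\mathbb R^4$ in two ways gives
$$\varkappa^2+(1-c^2)^{-1}=1+k_g^2+\mathrm{II}(\mathbf t,\mathbf t)^2.$$
Here $k_g$ stays bounded in $C^1$, so $\epsilon|\varkappa|\to e^{by}/B$ in $C^1$, uniformly in $c$. By the choice of $b$, the derivative $\varkappa'$ has no zero for small $\epsilon$.

A spherical curve with this property is simple. To see this, rescale to the unit sphere, and let $\gamma$ be the arc length parametrization and $\mathbf n$ its normal in the sphere. For a point $q$ of the sphere, the function $\langle q,\mathbf n+\varkappa\gamma\rangle-\varkappa$ has derivative $\varkappa'(\langle q,\gamma\rangle-1)$, so it is strictly monotone. It vanishes whenever $\gamma=q$, which can therefore happen at most once. ∎

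### Proof of Theorem 3

(a) A link is an immersion, so $m\ge p$. If $m=p$, it is a local isometry between smooth Riemannian manifolds, and it is smooth by the Myers–Steenrod theorem. Then $g$ is flat on $U$, contrary to Lemma 4.

(b) For smooth immersions, the bound by the rank of the curvature is that of Agaoka and Kaneda (1984). We extend it to low regularity by the commutator estimate of Conti et al. (2012). Behr and Olbermann (2016) treat the Pfaffian of Hölder hypersurfaces in a related way.

Suppose that $\Psi$ is an $\alpha$-link into $\mathbb R^{p+q}$ with $q<k$. By Theorem 1 it is an isometric embedding in $c^{1,\beta}$, and $b:=2\beta-1\ge1-1/k$. On a small ball, let $\Psi_\ell$ be its mollification as above and $g_\ell=D\Psi_\ell^\top D\Psi_\ell$.

The difference between $g_\ell$ and the mollification of $g=D\Psi^\top D\Psi$ does not change when a constant is subtracted from $D\Psi$. Subtracting the value of $D\Psi$ at the point under consideration, and using that $g$ is smooth, gives
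$$\|g_\ell-g\|_{C^j}=o(\ell^{2\beta-j}),\qquad j=0,1,2.$$
Let $\Omega_\ell$ be the two-form built from $g_\ell$ with the same $C,D$. In linear coordinates, the covariant curvature tensor consists of second derivatives of the metric with constant coefficients, plus a smooth function of the metric and its first derivatives. Hence $\Omega_\ell=\Omega+d\eta_\ell+\rho_\ell$, where $\eta_\ell$ is a constant multiple of
$$\partial_C(g_\ell-g)(\cdot,D)-\partial_D(g_\ell-g)(\cdot,C).$$
Uniformly on the ball, $\eta_\ell$ and $\rho_\ell$ are $o(\ell^b)$, and $d\eta_\ell=o(\ell^{b-1})$.

Expand $\Omega_\ell^k-\Omega^k$ and integrate against a smooth compactly supported form. A term containing $\rho_\ell$ has at most $k-1$ factors $d\eta_\ell$, so it is $o(\ell^{b+(k-1)(b-1)})=o(1)$. In every other term, integrating one factor $d\eta_\ell$ by parts gives the same bound. Thus $\Omega_\ell^k\to\Omega^k$ as distributions.

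By the Gauss equation for the smooth immersion $\Psi_\ell$, the form $\Omega_\ell$ is at each point a sum of $q$ products of two one-forms. Since $q<k$, we have $\Omega_\ell^k=0$. So $\Omega^k$ vanishes on the ball, contrary to Lemma 4.

(c) We use the following result of Inauen (2026, Theorem 1.1 and Remark 1.1). For a $C^2$ metric on the closure of a smooth bounded domain in $\mathbb R^p$, every short embedding in $\mathbb R^{p+1}$ is a uniform limit of isometric embeddings of class $C^{1,\theta}$, for any $\theta<1/(2p-1)$.

Choose such a domain containing $U$, with closure in $\mathbb S_+$. The map $x\mapsto(cx,0)$ is a short embedding for small $c>0$. Since $\alpha>p-1/2$, we can take $\theta>1/(2\alpha)$. Then $C^{1,\theta}\subset c^{1,1/(2\alpha)}$, and Theorem 1 gives a link with $p+1$ channels. Together with (a), this proves the claim. ∎
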